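# Estimating Risk Without Noise or Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the linear model $y=X\theta_0+w\in\mathbb R^n$ with a Gaussian design and $p>n$. Bayati, Erdogdu and Montanari showed that the error of the LASSO can be estimated from $(X,y)$ without knowing the distribution of $\theta_0$ or $w$. We ask which property of the LASSO makes this possible.

Convexity, continuity and stability turn out to be unnecessary, and so does noise. For every measurable estimator that commutes with rescaling of $y$, we estimate the realized error consistently, using fewer than $\sqrt n$ refits and no held-out data. The signal and the noise are arbitrary vectors, and $w=0$ is allowed.

For $N$ such estimators at a fixed small tolerance, the optimal failure probability in the proportional regime has exact order $\min\{1,\log(Nn)/\sqrt n\}$. Equivariance can be dropped if the noise has a Gaussian component of relative size $e^{-o(\sqrt n)}$. At $w=0$, no method based on finitely many refits can drop it.

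## 1 Introduction

In the Gaussian random design model we observe

$$y=X\theta_0+w,\tag{1.1}$$

where the rows of $X\in\mathbb R^{n\times p}$ are iid centered Gaussian with known covariance, and $w$ is independent of $X$. Having computed an estimate $\widehat\theta(X,y)$, we want to know its realized risk $R=\|\widehat\theta-\theta_0\|^2$.

For the LASSO, [BEM13] solved this problem by constructing asymptotically Gaussian *pseudo-data* and applying Stein's unbiased risk estimate (SURE) [Ste81] to them. The Gaussianity comes from the design, and the shape of the noise distribution plays no role. The result was made uniform in the penalty in [MM18], and the distributional theory was extended to correlated designs in [CMW20]. Risk estimates now exist for convex penalties [Bel20, Bel26] and for iterative solvers [TB26]. All of them rely on the response of $\widehat\theta$ to small changes in the data.

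Much less is known for arbitrary estimators. The coupled bootstrap [OLT21] targets the expected risk at an inflated noise level. The methods of [GBKL21, HS26] give upper bounds under conditions on the fitting procedure. There are also impossibility results [LB24, FKRTT26]. In particular, [GNSW24] show that stable rules are estimable, and construct at every sample size a noiseless classification problem with unstable rules that are not. One might therefore expect that a stability assumption is needed in (1.1), at least when $w=0$.

We show that it is not. It is enough that $\widehat\theta(X,sy)=s\,\widehat\theta(X,y)$ for $s>0$, which says only that the procedure does not depend on the units of $y$.

Let us describe the method for iid $\mathsf N(0,1)$ entries. Put $\bar y=y/\|y\|$, draw $G\sim\mathsf N_p(0,I)$, and rotate the pair $(X^T\bar y,G)$ through the small angle $\alpha=\sqrt{t/n}$:

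$$X'=X+\bar y\,\big[(\cos\alpha-1)X^T\bar y-(\sin\alpha)G\big]^T,\qquad Z=\frac{(\sin\alpha)X^T\bar y+(\cos\alpha)G}{\sqrt t}.\tag{1.2}$$

The response $X'\theta_0+w$ that belongs to the new design is unknown. It is, however, a scalar multiple of $y$, and an equivariant estimator only needs its direction. We prove that $(X',\bar y)$ has nearly the law of $(X,\bar y)$, and that $Z$ is nearly an independent Gaussian observation of a multiple of $\theta_0$.

The pseudo-data $Z$ validate the fit on $X'$, which for an unstable estimator may be unrelated to the fit on $X$. We therefore iterate (1.2) and walk back along the resulting chain, correcting a vector $m$ whenever it misjudges the current fit. Each substantial correction moves $m$ closer to the normalized signal, so there can be only a few. Since consecutive data sets have nearly the same law, the observed data are unlikely to call for one.

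Several ingredients have precedents. Splitting Gaussian observations with auxiliary noise is known as data fission [LDWR21, OLT21]. Creating extra data at a small cost in total variation is sample amplification [AGHSV22]. The correction step follows multicalibration [HKRR18] and online-to-batch conversion [CCG04]. Our lower bound uses random-coding estimates in the style of [PPV10], and is related to the nearly orthogonal families of [GNSW24]. As far as we know, the noise-free splitting (1.2), the risk estimates derived from it and their optimality are new.

Section 2 gives examples. Section 3 fixes the model and states the distributional result for (1.2). The main theorems are in Section 4, and the proofs are in Sections 5–7.

## 2 Examples

The following procedures are scale-equivariant, once ties are broken in a scale-free way:

- best subset selection, forward stepwise regression and orthogonal matching pursuit, at any model size;
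- basis pursuit and its nonconvex $\ell_q$ versions;
- the square-root LASSO, and the LASSO tuned by cross-validation on a grid proportional to $\|X^Ty\|_\infty$;
- least squares refitted on the support selected by any of these;
- soft-thresholding AMP with thresholds proportional to the residual norm, after any number of iterations.

Many of these are discontinuous. With $w=0$, our results let one tell from the measurements how far a compressed sensing decoder is from the signal, even at its phase transition.

We report no simulations. Our constants are large, and the purpose is to determine what is possible.

## 3 Background and Notations

### 3.1 Preliminaries and Definitions

Until Section 4.2, $X$ has iid $\mathsf N(0,1)$ entries and rows $x_i^T$. We assume $n\ge4$ and $\epsilon\in(0,1]$. The letters $c,C$ denote universal positive constants. We write $B$ for the unit ball of $\mathbb R^p$, $\Pi$ for the projection onto $B$, and $\eta(x;\xi)=\operatorname{sign}(x)(|x|-\xi)_+$ for soft thresholding.

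**Definition 1.** *An* instance *is a triple $(\theta_0,w_0,\sigma)\in\mathbb R^p\times\mathbb R^n\times[0,\infty)$, not identically zero. Its noise is $w=w_0+\sigma z$, with $z\sim\mathsf N_n(0,I)$ independent of $X$. We set*

$$v\equiv\mathbb E\|y\|^2/n=\|\theta_0\|^2+\sigma^2+\|w_0\|^2/n,\qquad\beta\equiv\theta_0/\sqrt v\in B.$$

The instance is unknown. Any noise independent of $X$ is covered by conditioning on it and taking $\sigma=0$.

**Definition 2.** *An* estimator *is a measurable map $(X,y)\mapsto\widehat\theta\in\mathbb R^p$. It is* equivariant *if $\widehat\theta(X,sy)=s\widehat\theta(X,y)$ for all $s>0$. A number $T$ is* $\epsilon$-accurate *for its risk $R$ if $|T-R|\le\epsilon(v+R)$.*

For the converging sequences of [BEM13] we have $v=O_{\mathbb P}(p)$. If $R/p$ is tight, accuracy with $\epsilon\to0$ thus gives $(T-R)/p\to0$, which is the scale of consistency used there.

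### 3.2 Distributional Result for the Pseudo-data

**Theorem 3.1.** *For every instance, every $p$ and every $t\ge1$, the variables in (1.2) satisfy*

$$d_{\rm TV}\Big(\mathcal L(X',\bar y,Z),\ \mathcal L(X,\bar y)\otimes\mathsf N_p(\beta,I/t)\Big)\le\frac{4t}{\sqrt n}.$$

The bound depends on neither the dimension nor the noise. It is proved in Section 7.

### 3.3 Relation to Stein's Unbiased Risk Estimator

**Remark 1.** The same mechanism gives an exact SURE for smooth estimators. Let $\widehat\theta$ be equivariant and $C^1$ on $\{y\ne0\}$, with polynomially bounded values and gradient. Integrate $X_{ij}y_i\widehat\theta_j$ by parts in $X_{ij}$ with $w$ fixed, as in [Bel20]. Summing over $i,j$ and using Euler's relation $\sum_iy_i\partial_{y_i}\widehat\theta=\widehat\theta$ gives

$$(n+1)\,\mathbb E\langle\widehat\theta,\theta_0\rangle=\mathbb E\Big[y^TX\widehat\theta-\sum_{i,j}y_i\frac{\partial\widehat\theta_j}{\partial X_{ij}}\Big].$$

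No feature of the noise appears. This identity needs derivatives and concerns only expectations. The results below have neither restriction.

## 4 Main Results

### 4.1 Standard Gaussian Design Model

The difficult part of $R$ is the inner product of $\theta_0$ with a data-dependent vector. A *list* of length $N$ is a family of measurable maps $u_1,\dots,u_N$ from pairs $(X,\bar y)$ to $B$.

**Definition 3.** *Given a list and a tolerance $\epsilon$, let $t=32\epsilon^{-2}\log(2Nn)$ and $J=\lceil\sqrt n/t\rceil$. Define*

$$\Phi(m;X,\bar y,Z)\equiv\Pi\Big(m+\eta\big(\langle u_*,Z-m\rangle;\epsilon/2\big)\,u_*\Big),$$

*where $u_*$ is the first of the vectors $u_k(X,\bar y)$ that maximizes $|\langle u_k,Z-m\rangle|$. The vector $\widehat m\in B$ is computed as follows.*

1. *Draw $j$ uniformly from $\{0,\dots,J-1\}$ and put $X_0=X$.*
2. *For $i=1,\dots,j$, obtain $(X_i,Z_i)$ from $(X_{i-1},\bar y)$ by (1.2), with a fresh $G$.*
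3. *Start from $m=0$. For $i=j,\dots,1$, replace $m$ by $\Phi(m;X_i,\bar y,Z_i)$. Return $\widehat m=m$.*

The list is evaluated on fewer than $\sqrt n$ modified data sets.

**Theorem 4.1.** *For every list, every instance and every $p$,*

$$\mathbb P\Big(\max_{k\le N}\big|\langle u_k(X,\bar y),\widehat m-\beta\rangle\big|>\epsilon\Big)\le\frac{3072\,\log(2Nn)}{\epsilon^4\sqrt n}.$$

For a symmetric matrix $W$, define the moment statistic (compare [Dic12])

$$U_W\equiv\frac1{n(n-1)}\sum_{i\ne j}y_iy_j\,x_i^TWx_j .$$

Our estimate of the risk $R_k$ of an estimator $\widehat\theta_k$ is

$$\widehat R_k\equiv\|\widehat\theta_k\|^2-\frac{2\|y\|}{\sqrt n}\langle\widehat\theta_k,\widehat m\rangle+U_I.\tag{4.1}$$

**Theorem 4.2.** *Let $\widehat\theta_1,\dots,\widehat\theta_N$ be equivariant. Compute $\widehat m$ with tolerance $\epsilon/7$ from the list $u_k=\widehat\theta_k/\|\widehat\theta_k\|$, where $0/0=0$. For every instance, all the $\widehat R_k$ are $\epsilon$-accurate except with probability at most*

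$$\frac{C\log(2Nn)}{\epsilon^4\sqrt n}+\frac{Cp}{\epsilon^2n^2}.\tag{4.2}$$

*If $U_I$ is replaced by $\|y\|^2/n$, then (4.1) estimates the prediction error $R_k+\mathbb E\|w\|^2/n$ to within $\epsilon(v+R_k)$, and the second term of (4.2) is absent.*

Taking $\epsilon=n^{-1/10}$, the prediction error of every equivariant estimator is consistently estimable in every dimension. Letting $\epsilon\to0$ slowly, so is its risk whenever $p=o(n^2)$. This last condition comes only from estimating $\|\theta_0\|^2$, the risk of the zero estimator; see [VG18].

The first term of (4.2) is optimal, even among methods that know the estimators completely.

**Theorem 4.3.** *Let $n\ge C$, $p\ge n$ and $N\ge1$. There are $N$ equivariant estimators with the following property. For any statistics $T_1,\dots,T_N$, possibly randomized, there is an instance with $w_0=0$ and $\|\theta_0\|\le2\sigma$ such that*

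$$\mathbb P\big(\text{some }T_k\text{ is not }\tfrac1{50}\text{-accurate for }R_k\big)\ge c\,\min\Big\{1,\frac{\log(Nn)}{\sqrt n}\Big\}.$$

For fixed $\epsilon\le1/50$ and $n\le p\le n^{3/2}$, the two theorems match up to constants. In particular, *every family of $N$ equivariant estimators admits simultaneously consistent risk estimates if and only if $\log N=o(\sqrt n)$.*

Since the length of a list enters only logarithmically, we can afford to list many possible values of $\|y\|$. This removes equivariance under very weak conditions.

**Theorem 4.4.** *Let $\widehat\theta_1,\dots,\widehat\theta_N$ be any estimators. Suppose that, for a known $\Lambda\ge1$, one of the following holds.*

*(a) Almost surely, $\|\widehat\theta_k(X,sy)-\widehat\theta_k(X,y)\|\le\Lambda(1-s)\|y\|/\sqrt n$ for all $k$ and all $s\in[1/2,1]$.*

*(b) The instance satisfies $\sigma\ge\sqrt v/\Lambda$.*

*Then $\widehat m$ can be computed from finitely many refits so that all the estimates (4.1) are $\epsilon$-accurate, except with probability at most (4.2) with $N$ replaced by $N\Lambda$.*

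In the proportional regime, Gaussian noise of relative size $e^{-o(\sqrt n)}$ therefore makes the risk of *every* estimator estimable.

For methods of our type, some such condition is necessary. Following [LB24], a *black-box procedure* sees $(X,y)$, may randomize, and evaluates $\widehat\theta$ on finitely many adaptively chosen data sets.

**Proposition 4.5.** *Let $p\ge2n$ and $w=0$. For every black-box procedure there are an estimator and a signal for which its output fails to be $\frac14$-accurate with probability at least $\frac12-o(1)$, as $n\to\infty$.*

**Remark 2.** We do not know the optimal dependence on $\epsilon$. For one estimator, Theorem 4.2 gives accuracy of order $n^{-1/8}(\log n)^{1/4}$, against $n^{-1/2}$ for the convex estimators of [Bel20]. We also do not know whether a procedure that is not black-box can handle every non-equivariant estimator at $w=0$.

### 4.2 General Gaussian Design Model

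Now let the rows be $\mathsf N_p(0,\Sigma)$, with $\Omega=\Sigma^{-1}$ known. Put $v=\mathbb E\|y\|^2/n$ and $R_k=\|\Sigma^{1/2}(\widehat\theta_k-\theta_0)\|^2$. As in [BEM13], we consider the transformed risks $\Gamma_k=\|V(\widehat\theta_k-\theta_0)\|^2$ for a fixed matrix $V\ne0$.

**Theorem 4.6.** *Let $W=\Omega^{1/2}V^TV\Omega^{1/2}$. For any $N$ equivariant estimators there are statistics $\widehat\Gamma_k$, using fewer than $\sqrt n$ refits of each estimator, such that*

$$|\widehat\Gamma_k-\Gamma_k|\le\epsilon\,\|W\|_{\rm op}(v+R_k)\quad\text{for all }k,$$

*except with probability at most (4.2) with $p$ replaced by $\|W\|_F^2/\|W\|_{\rm op}^2$.*

No condition is placed on the spectrum of $\Sigma$.

# Supplementary Material

## 5 Proof of Main Results

We prove the upper bounds first and the lower bounds afterwards. The auxiliary lemmas are proved in Section 6.

**Lemma 5.1.** *Fix $(X,\bar y)$ and $m\in B$, and let $Z\sim\mathsf N_p(\beta,I/t)$ with $t$ as in Definition 3. Then*

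$$\mathbb E\|\beta-\Phi(m;X,\bar y,Z)\|^2\le\|\beta-m\|^2-\frac{3\epsilon^2}{16}\mathbb 1\Big\{\max_k|\langle u_k,\beta-m\rangle|>\epsilon\Big\}+\frac5n .$$

**Lemma 5.2.** *For every instance, $\operatorname{Var}(\|y\|^2)\le2nv^2$ and $\mathbb E\|y\|^{-2}\le1/((n-2)v)$. Moreover $\mathbb EU_W=\theta_0^TW\theta_0$ and*

$$\operatorname{Var}(U_W)\le8v^2\Big(\frac{\|W\|_{\rm op}^2}n+\frac{\|W\|_F^2}{(n-1)^2}\Big).$$

*Proof of Theorem 4.1.* Write $D=(X,\bar y)$. Let $\mathsf M_j(D,\cdot)$ be the law of the output of Definition 3 for input $D$ and depth $j$. With $D$ drawn from the model and $m\sim\mathsf M_j(D,\cdot)$, put

$$a_j=\mathbb E\|\beta-m\|^2,\qquad\pi_j=\mathbb P\Big(\max_k|\langle u_k(D),\beta-m\rangle|>\epsilon\Big).$$

A run of depth $j+1$ produces $D'=(X',\bar y)$ and $Z$ by (1.2), performs a run of depth $j$ from $D'$ with fresh randomness, and applies $\Phi$ once. Hence $a_{j+1}=\mathbb EF_j(D',Z)$, where

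$$F_j(D',Z)=\int\|\beta-\Phi(m;D',Z)\|^2\,\mathsf M_j(D',dm)\in[0,4].$$

By Theorem 3.1, replacing the law of $(D',Z)$ by $\mathcal L(D)\otimes\mathsf N_p(\beta,I/t)$ changes this expectation by at most $16t/\sqrt n$. Under the product law $Z$ is independent of $(D,m)$, so Lemma 5.1 gives

$$a_{j+1}\le a_j-\frac{3\epsilon^2}{16}\pi_j+\frac5n+\frac{16t}{\sqrt n}.$$

Sum over $j<J$, using $a_0\le1$ and $a_J\ge0$. Both $1/J$ and $5/n$ are at most $t/\sqrt n$, so

$$\frac1J\sum_{j<J}\pi_j\le\frac{16}{3\epsilon^2}\cdot\frac{18t}{\sqrt n}=\frac{3072\log(2Nn)}{\epsilon^4\sqrt n}.$$

The left side is the probability in the theorem. ☐

*Proof of Theorems 4.2 and 4.6.* Replace $X,\theta_0,\widehat\theta_k$ by $X\Omega^{1/2},\Sigma^{1/2}\theta_0,\Sigma^{1/2}\widehat\theta_k$. This preserves equivariance and reduces the problem to a standard design, with $\Gamma_k=(\widehat\theta_k-\theta_0)^TW(\widehat\theta_k-\theta_0)$. By scaling we may assume $\|W\|_{\rm op}=1$.

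By equivariance, the vectors $W\widehat\theta_k/\|W\widehat\theta_k\|$ depend only on $(X,\bar y)$, so they form a list. Compute $\widehat m$ from this list with tolerance $\epsilon'=\epsilon/7$, and set

$$\widetilde m=\frac{\|y\|}{\sqrt n}\widehat m,\qquad\widehat\Gamma_k=\widehat\theta_k^TW\widehat\theta_k-2\langle W\widehat\theta_k,\widetilde m\rangle+U_W .$$

For $W=I$ this is (4.1). By Theorem 4.1, Lemma 5.2 and Chebyshev's inequality, outside an event of the stated probability,

$$\max_k|\langle u_k,\widehat m-\beta\rangle|\le\epsilon',\qquad\big|\|y\|^2/n-v\big|\le\epsilon'v,\qquad|U_W-\theta_0^TW\theta_0|\le\epsilon'v.\tag{5.1}$$

The second bound implies $|\|y\|/\sqrt n-\sqrt v|\le\epsilon'\sqrt v$. Hence $|\langle u_k,\widetilde m-\theta_0\rangle|\le2\epsilon'\sqrt v$. Since $\|\widehat\theta_k\|\le\sqrt v+\sqrt{R_k}$,

$$|\widehat\Gamma_k-\Gamma_k|\le4\epsilon'\sqrt v\,\|\widehat\theta_k\|+\epsilon'v\le7\epsilon'(v+R_k).\tag{5.2}$$

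The prediction error equals $\|\widehat\theta_k\|^2-2\langle\widehat\theta_k,\theta_0\rangle+v$. For it the same argument applies without the third bound in (5.1). ☐

*Proof of Theorem 4.4.* Let $K=\lceil n\Lambda\rceil$ and $\epsilon'=\epsilon/8$. For $r\in\mathbb Z$ and $\phi\in[0,1)$, let $\mathcal U_{r,\phi}$ be the list of the $NK$ normalized vectors

$$\widehat\theta_k\big(X,\,2^{\,r+(i+\phi)/K}\,\bar y\big),\qquad k\le N,\quad0\le i<K.$$

Let $\hat r=\lfloor\log_2\|y\|\rfloor$, and let $\hat\phi$ be the fractional part of $K\log_2\|y\|$. These are computed once and held fixed along the chain. When the second bound in (5.1) holds, $\hat r$ lies in a deterministic set of two integers. By a union bound, it is enough to control the first bound in (5.1) for each fixed $r$. Note also that $\log(2NKn)\le C\log(2N\Lambda n)$.

*(a)* Use the list $\mathcal U_{\hat r,0}$. It contains the direction of $\widehat\theta_k(X,sy)$ for $s=2^{-\hat\phi/K}$, and $1-s\le1/K$. On (5.1) this vector is within $2\sqrt v/n$ of $\widehat\theta_k(X,y)$, and $\|\widetilde m-\theta_0\|\le3\sqrt v$. Thus (5.2) holds with an extra term $20v/n$. This is at most $\epsilon'v$ unless $\epsilon<160/n$, in which case the claimed probability bound exceeds one for large $C$.

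*(b)* Use the list $\mathcal U_{\hat r,\hat\phi}$, which contains the direction of $\widehat\theta_k(X,y)$ itself. If $\hat\phi$ were independent of $(X,\bar y)$, Theorem 4.1 would apply conditionally on it. We show that this is true up to $\sqrt{2/n}$ in total variation.

Let $g$ be the conditional density of $K\log_2\|y\|$ given $(X,\bar y)$. The conditional density of $\hat\phi$ is $\sum_{i\in\mathbb Z}g(i+\phi)$, which differs from $1$ by at most $\int|g'|$. With $\rho=\|y\|$, the conditional density of $\log\rho$ is proportional to

$$\rho^n\exp\big(-\|\rho\bar y-X\theta_0-w_0\|^2/2\sigma^2\big).$$

Its logarithmic derivative in $\log\rho$ is $n-y^Tz/\sigma$. This has mean zero and variance $2n+n(v-\sigma^2)/\sigma^2\le2n\Lambda^2$. Hence $\mathbb E\int|g'|\le\sqrt{2n}\,\Lambda/K\le\sqrt{2/n}$.

For fixed $r$, the first event in (5.1) depends only on $(X,\bar y,\hat\phi)$ and the auxiliary randomness. Its probability therefore changes by at most $\sqrt{2/n}$, and (5.2) completes the proof. ☐

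For the lower bound we first take $p=n$. Let $\theta_0\sim\nu\equiv\mathsf N_n(0,I/n)$, $y=X\theta_0+z$ and $D=(X,\bar y)$. With $\varphi_n$ the standard Gaussian density, define

$$\ell(\theta)=\int_0^\infty\varphi_n(\rho\bar y-X\theta)\rho^{n-1}d\rho,\qquad\imath(\theta)=\log\frac{\ell(\theta)}{\int\ell\,d\nu},\qquad\imath_0=\imath(\theta_0).$$

Here $\ell(\theta)$ is the density of $\bar y$ given $X$ and $\theta_0=\theta$. Thus $\nu_D=e^{\imath}\nu$ is the law of $\theta_0$ given $D$.

**Lemma 5.3.** *With probability $1-o(1)$, the law of $\imath$ under $\nu_D$ has a density bounded by $4/\sqrt n$. For large $n$ there is a number $\mu_n\in[cn,\frac n2\log2]$ with $\mathbb P(|\imath_0-\mu_n|>9\sqrt n)\le\frac1{16}+o(1)$.*

*Proof of Theorem 4.3.* It suffices to treat $p=n$. For larger $p$ we pad all vectors with zeros, and the extra columns of $X$ are independent of everything else.

*The estimators.* Draw $a$ uniformly from $[\mu_n-9\sqrt n,\mu_n+10\sqrt n]$ and let $M=\lceil e^a\rceil\le2e^a$. Draw a codebook of $M+1$ independent points from $\nu$. Let $\theta_0$ be a uniformly chosen codeword, and call the others rivals. Given the codebook and $D$, the posterior weights of the codewords are proportional to $e^\imath$.

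Let $\theta^{[k]}$ be the codeword with the $k$-th largest weight, with ties broken by index, and let $\theta^{[k]}=0$ for $k>M+1$. The estimators

$$\widehat\theta_k=\hat s\,\theta^{[k]},\qquad\hat s=\|y\|/\sqrt{2n},\qquad k\le N,$$

are equivariant. Let $\lambda$ be the rank of $\theta_0$ if that rank is at most $N$, and $\lambda=0$ otherwise.

*Accurate risk estimates reveal $\lambda$.* Let $\mathcal G$ be the event that $\hat s$ and $\|\theta_0\|$ lie in $[0.99,1.01]$ and all rivals are at distance at least $1/2$ from $\theta_0$. A given rival is closer with probability $\mathbb P(\chi_n^2<n/8)\le(e/8)^{n/2}$, and $M\le2^{n/2+1}e^{10\sqrt n}$. Together with $\chi^2$ concentration, this gives $\mathbb P(\mathcal G^c)\le e^{-cn}$.

On $\mathcal G$ we have $v\le2.03$. Also $R_k\le0.001$ for $k=\lambda$, and $R_k\ge0.235$ for $k\ne\lambda$. A $\frac1{50}$-accurate $T_k$ is below $0.05$ in the first case and above $0.18$ in the second. So if all the $T_k$ are accurate, comparing them with $\hat s^2/10$ recovers $\lambda$.

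*Removing the scale.* Give the statistician $(X,sy)$, where $\log s$ is independent and uniform on $[-H,H]$. These are data from the instance $(s\theta_0,0,s)$. The preceding recovery rule remains valid, since $R_k$, $v$ and $\hat s^2$ are all multiplied by $s^2$. As $H\to\infty$, the variable $\log\|sy\|$ becomes independent of $(D,\theta_0)$ in total variation.

Hence, for a fixed codebook and any statistics $T_k$, the supremum of the failure probability over instances with $w_0=0$ and $\|\theta_0\|\le2\sigma$ is at least

$$\big(\text{Bayes error of guessing }\lambda\text{ from }D\big)-\mathbb P(\mathcal G^c\mid\text{codebook}).\tag{5.3}$$

This quantity does not depend on the $T_k$. It remains to bound its average over codebooks from below.

*The Bayes error.* Call a codeword *doubtful* if it has rank at most $N$ and posterior weight at most $1/2$. Let $b$ be the total weight of the doubtful codewords. Guessing the rank of a doubtful codeword errs with posterior probability at least $1/2$. Any other guess errs with probability at least $b$. The average Bayes error is therefore at least

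$$\tfrac12\mathbb Eb=\tfrac12\mathbb P(\theta_0\text{ is doubtful}).$$

Let $\mathcal E$ be the event that the density bound of Lemma 5.3 holds, that $|\imath_0-\mu_n|\le9\sqrt n$, and that $\nu_D(\imath\le\imath_0)\ge1/2$. The last condition has probability at least $1/2$, because $\theta_0\sim\nu_D$ given $D$. So $\mathbb P(\mathcal E)\ge1/3$ for large $n$.

Put $L=\min\{\sqrt n,\log(N\sqrt n/32)\}$. Since $a$ is independent of $(D,\theta_0)$,

$$\mathbb P\big(\mathcal E,\ 3\le a-\imath_0\le L\big)\ge\frac{L-3}{57\sqrt n}.$$

Condition on $(D,\theta_0,a)$ in this event. The rivals are still iid from $\nu$, and

$$\nu(\imath\ge\imath_0)=\int_{\{\imath\ge\imath_0\}}e^{-\imath}\,d\nu_D\le\frac{4e^{-\imath_0}}{\sqrt n}.$$

The expected number of rivals with $\imath\ge\imath_0$ is thus at most $8e^L/\sqrt n\le N/4$. By Markov's inequality, $\theta_0$ has rank at most $N$ with probability at least $3/4$.

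Next let $Q$ be the sum of $e^{\imath-\imath_0}\mathbb 1\{\imath\le\imath_0\}$ over the rivals. Its terms are independent and lie in $[0,1]$, so $\operatorname{Var}Q\le\mathbb EQ$. Moreover

$$\mathbb EQ=Me^{-\imath_0}\nu_D(\imath\le\imath_0)\ge e^3/2>10.$$

Chebyshev's inequality gives $\mathbb P(Q<1)\le10/81$. When $Q\ge1$, the posterior weight of $\theta_0$ is at most $1/2$.

So $\theta_0$ is doubtful with conditional probability at least $1/2$. The average of (5.3) is therefore at least

$$\frac{L-3}{228\sqrt n}-e^{-cn}\ge c'\min\Big\{1,\frac{\log(Nn)}{\sqrt n}\Big\}$$

for large $n$, with $c'>0$ universal. Some codebook attains this average. ☐

*Proof of Proposition 4.5.* Draw $\theta_0,\xi\sim\mathsf N_p(0,I/p)$ and a uniform sign $b$, all independent. Let $P_X^\perp$ be the projection onto $\ker X$. Define

$$\widehat\theta(\tilde X,\tilde y)=\xi+bP^\perp_{\tilde X}\theta_0\quad\text{if }\operatorname{rank}\tilde X=n\text{ and }\tilde X\theta_0=\tilde y,$$

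and $\widehat\theta=0$ otherwise. With $\delta=n/p\le1/2$, the risk at the observed data is $1+\delta+o_{\mathbb P}(1)$ if $b=1$, and $5-3\delta+o_{\mathbb P}(1)$ if $b=-1$. Also $v=1+o_{\mathbb P}(1)$. Outside an event of probability $o(1)$, a $\frac14$-accurate output thus reveals $b$ by comparison with $9/4$.

Let $\mathcal F$ be generated by $X$, $y$, $h=\xi+bP_X^\perp\theta_0$ and the randomness of the procedure. By symmetry, $b$ is independent of $\mathcal F$. Given $(\mathcal F,b)$, the vector $P_X^\perp\theta_0$ is a nondegenerate Gaussian on $\ker X$.

Consider the oracle that returns $h$ when $(\tilde X,\tilde y)=(AX,Ay)$ for an invertible $A$, and $0$ otherwise. Run against this oracle, the procedure makes $\mathcal F$-measurable queries. The oracle agrees with $\widehat\theta$ whenever $\tilde X$ is rank deficient or has the same row space as $X$. For any other $\mathcal F$-measurable query, $\tilde X$ does not vanish on $\ker X$. Then $\tilde X\theta_0=\tilde y$ has conditional probability zero, and both return $0$ almost surely.

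The true output is therefore almost surely $\mathcal F$-measurable, and so independent of $b$. The average failure probability is at least $\frac12-o(1)$, and some value of $(\theta_0,\xi,b)$ attains it. ☐

## 6 Proof of Auxiliary Lemmas

*Proof of Lemma 5.1.* Put $\Delta_k=\langle u_k,\beta-m\rangle$ and $\zeta_k=\langle u_k,Z-\beta\rangle$. The event $\max_k|\zeta_k|\le\epsilon/4$ fails with probability at most $2Ne^{-t\epsilon^2/32}=1/n$.

On this event let $h=\eta(\Delta_*+\zeta_*;\epsilon/2)$. Then $h(\Delta_*+\zeta_*)=h^2+|h|\epsilon/2$, so $h\Delta_*\ge h^2+|h|\epsilon/4$. Since $\Pi$ does not increase the distance to $\beta$,

$$\|\beta-\Phi\|^2\le\|\beta-m\|^2-2h\Delta_*+h^2\le\|\beta-m\|^2-h^2-|h|\epsilon/2 .$$

If $\max_k|\Delta_k|>\epsilon$, then $|\Delta_*+\zeta_*|>3\epsilon/4$ and $|h|>\epsilon/4$. The decrease is then at least $3\epsilon^2/16$.

Off the event we use $\|\beta-\Phi\|^2\le4\le5-3\epsilon^2/16$. ☐

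*Proof of Lemma 5.2.* By scaling take $v=1$. Then $y\sim\mathsf N_n(w_0,s^2I)$, with $s^2=\|\theta_0\|^2+\sigma^2$ and $\|w_0\|^2=n(1-s^2)$. Hence

$$\operatorname{Var}\|y\|^2=2ns^4+4ns^2(1-s^2)\le2n.$$

For $u>0$, using $\log\frac{1+2u}{1+2us^2}\le\frac{2u(1-s^2)}{1+2us^2}$,

$$\mathbb Ee^{-u\|y\|^2}=(1+2us^2)^{-n/2}\exp\Big(-\frac{un(1-s^2)}{1+2us^2}\Big)\le(1+2u)^{-n/2}.$$

Integrating over $u>0$ gives $\mathbb E\|y\|^{-2}\le1/(n-2)$.

The vectors $y_ix_i$ are independent with mean $\theta_0$. Their covariances are $C_i=(\mathbb Ey_i^2)I+\theta_0\theta_0^T\preceq2(\mathbb Ey_i^2)I$, and $\sum_i\mathbb Ey_i^2=n$. So $U_W$ is unbiased, and the Hoeffding decomposition gives

$$\operatorname{Var}U_W=\frac4{n^2}\sum_i\theta_0^TWC_iW\theta_0+\frac2{n^2(n-1)^2}\sum_{i\ne j}\operatorname{Tr}(WC_iWC_j).$$

The two terms are at most $8\|W\|_{\rm op}^2/n$ and $8\|W\|_F^2/(n-1)^2$. ☐

*Proof of Lemma 5.3.* Let $S=XX^T/n$. By [MP67], the empirical law of the singular values of $X/\sqrt n$ converges in probability to the density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$. This gives mass more than $1/3$ to $[1,2]$. So with probability $1-o(1)$, $S$ has at least $n/4+1$ eigenvalues that are at least $1$.

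*Density.* We can write $\imath(\theta)=-\frac12\|X\theta\|^2+h(\bar y^TX\theta)$, where the function $h$ depends only on $D$. Given $(X,y)$, the vector $X\theta_0$ is Gaussian with covariance $S(I+S)^{-1}$. Conditioning also on $\bar y^TX\theta_0$ subtracts a matrix of rank one. By interlacing, at least $n/4$ of the resulting eigenvalues $\kappa_i$ are at least $1/2$.

For $n\ge16$, the conditional characteristic function of $\imath_0$ at $\omega$ thus has modulus at most

$$\prod_i(1+\kappa_i^2\omega^2)^{-1/4}\le(1+\omega^2/4)^{-n/16}\le(1+n\omega^2/64)^{-1}.$$

Fourier inversion bounds the conditional density by $4/\sqrt n$. Averaging over $\|y\|$ and $\bar y^TX\theta_0$ preserves this bound.

*Location.* The information density of the full observation is

$$\imath_{\rm full}=\log\frac{p(y\mid X,\theta_0)}{p(y\mid X)}=\tfrac12\log\det(I+S)+\tfrac12y^T(I+S)^{-1}y-\tfrac12\|z\|^2 .$$

Both quadratic forms are $\chi^2_n$. The mean $\mu_n=\frac12\mathbb E\log\det(I+S)$ is at most $\frac n2\log2$ by Jensen's inequality, and at least $cn$ by the eigenvalue count above.

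The first term has squared gradient norm $n^{-1}\operatorname{Tr}(S(I+S)^{-2})\le1/4$ as a function of $X$. By the Gaussian Poincaré inequality its variance is at most $1/4$. So $\imath_{\rm full}$ has standard deviation at most $2\sqrt n$, and $\mathbb P(|\imath_{\rm full}-\mu_n|>8\sqrt n)\le1/16$.

Finally, $\imath_{\rm full}-\imath_0=\log f_1(\rho)-\log f_2(\rho)$, where $f_1$ and $f_2$ are the conditional densities of $\rho=\|y\|$ given $(D,\theta_0)$ and given $D$. For either density,

$$\mathbb P\big(f_i(\rho)<n^{-2}\big)\le\mathbb P(\rho>n)+1/n\to0.$$

Since $f_2$ is a mixture of the densities $f_1$,

$$\mathbb E\sup f_2\le\mathbb E\sup f_1\le\mathbb E\!\int|f_1'|=\mathbb E\Big|\frac{n-1}\rho-\bar y^Tz\Big|\le3\sqrt n .$$

By Markov's inequality, $|\imath_{\rm full}-\imath_0|\le4\log n\le\sqrt n$ with probability $1-o(1)$. ☐

## 7 Proof of Normality for the Pseudo-data

*Proof of Theorem 3.1.* Rescaling the instance changes neither $\beta$ nor the law of $(X,\bar y)$. We may therefore take $v=1$, so that $\beta=\theta_0$. Assume first that $\sigma>0$, and let $q$ be the density of $w$.

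Let $\gamma$ be the product of the standard Gaussian measure for $X$, the surface measure for $\bar y$, and the standard Gaussian measure for $G$. Let $T_b$ rotate $(X^T\bar y,G)$ through the angle $b$, keeping $\bar y$ and $(I-\bar y\bar y^T)X$ fixed. The flow $T_b$ preserves $\gamma$ and satisfies

$$\dot X=-\bar y\,G^T,\qquad\dot G=X^T\bar y,\qquad T_\alpha(X,\bar y,G)=(X',\bar y,\sqrt t\,Z).$$

Consider the probability densities with respect to $\gamma$ given by

$$f_b(X,\bar y,G)=\exp\Big(b\sqrt n\,\theta_0^TG-\frac{b^2n}2\|\theta_0\|^2\Big)\int_0^\infty q(\rho\bar y-X\theta_0)\rho^{n-1}d\rho .$$

Under $f_b$, the pair $(X,\bar y)$ follows the model and $G\sim\mathsf N_p(b\sqrt n\,\theta_0,I)$ is independent of it. Since $\alpha\sqrt n=\sqrt t$, the distance in the theorem equals

$$\frac12\int|f_\alpha\circ T_\alpha-f_0|\,d\gamma\le\frac12\int_0^\alpha\!\!\int\Big|\frac d{db}(f_b\circ T_b)\Big|\,d\gamma\,db.\tag{7.1}$$

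Along the flow, the argument of $q$ moves with velocity $(\theta_0^TG)\bar y$, which is parallel to the ray of integration. The derivative of $q$ can therefore be removed by parts:

$$\int_0^\infty\bar y^T\nabla q(\rho\bar y-X\theta_0)\,\rho^{n-1}d\rho=-\int_0^\infty\frac{n-1}\rho\,q(\rho\bar y-X\theta_0)\,\rho^{n-1}d\rho .$$

This is why the smoothness of the noise does not enter the bound. Differentiating the exponential factor as well, and using the invariance of $\gamma$, the inner integral in (7.1) is at most $\mathbb E|A_b|$, where

$$A_b=(\theta_0^TG)\Big(\sqrt n-\frac{n-1}\rho\Big)+b\sqrt n\,\Big(\frac{y^TX\theta_0}\rho-\sqrt n\,\|\theta_0\|^2\Big).$$

Here $(X,y)$ follows the model, $\rho=\|y\|$, and $G\sim\mathsf N_p(b\sqrt n\,\theta_0,I)$ is independent of $(X,y)$.

We have $\mathbb E|\theta_0^TG|\le1+b\sqrt n$. By Lemma 5.2, $\mathbb E\rho^{-2}\le1/(n-2)$ and $\mathbb E(\rho-\sqrt n)^2\le\operatorname{Var}(\rho^2)/n\le2$. The variable $y^TX\theta_0$ has mean $n\|\theta_0\|^2$ and variance $n\|\theta_0\|^2(1+\|\theta_0\|^2)\le2n$. For $n\ge4$, the Cauchy–Schwarz inequality gives

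$$\mathbb E\Big|\sqrt n-\frac{n-1}\rho\Big|\le\frac{\sqrt{2n}+1}{\sqrt{n-2}}\le3,\qquad\mathbb E\Big|\frac{y^TX\theta_0}\rho-\sqrt n\|\theta_0\|^2\Big|\le\frac{2\sqrt{2n}}{\sqrt{n-2}}\le4 .$$

Thus $\mathbb E|A_b|\le3+7b\sqrt n$. Since $t\ge1$, the right side of (7.1) is at most

$$\frac32\alpha+\frac74\alpha^2\sqrt n\le\frac{4t}{\sqrt n}.$$

For $\sigma=0$, apply this bound to the instances $(\theta_0,w_0,\sigma)$ and let $\sigma\downarrow0$. The map (1.2) is continuous on $\{y\ne0\}$, an event of probability one, and $\beta$ is continuous in $\sigma$. Both laws in the theorem therefore converge weakly. Total variation distance is lower semicontinuous under weak convergence, so the bound passes to the limit. ☐
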